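# Generalized Vysochanskiĭ–Petunin Inequalities and the Complexity of an Unknown Mode

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized Gauss bound is the largest probability with which an α-unimodal random vector with given mean, covariance matrix and mode can leave a polytope containing the mode. We study what becomes of this bound when the mode is unknown. For α = 1 we prove that the sharp bound equals exactly 4/9 of the generalized Chebyshev bound whenever the latter is at most 3/8, so that it is given by a single semidefinite program. Among rational α ≥ 1, this marks the exact limit of tractability. For α = 1 the problem becomes strongly NP-hard if 3/8 is replaced by any larger constant. For every rational α > 1, and for star-unimodal distributions, it is strongly NP-hard even if the Chebyshev bound lies below any prescribed positive constant. In all these cases we give a polynomial-time approximation scheme, in which the number of semidefinite programs does not depend on the dimension or on α.

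## 1 Introduction

Gauss's inequality improves Chebyshev's inequality by the factor 4/9 for large deviations of a unimodal random variable from its mode. Vysochanskiĭ and Petunin [21] discovered that the position of the mode need not be known. Every unimodal random variable $\xi\in\mathbb R$, whatever its mode, satisfies

$$\mathbb P(|\xi|\ge1)\le\max\left\{\tfrac49\,\mathbb E\xi^2,\ \tfrac43\,\mathbb E\xi^2-\tfrac13\right\};\tag{1}$$

see also [18] and [10, Theorem 5.1]. The first term is the larger one when $\mathbb E\xi^2\le3/8$. This inequality underlies the three-sigma rule. It is useful because means and variances are much easier to estimate than modes.

The inequalities of Chebyshev and Gauss both have sharp multivariate versions. Vandenberghe et al. [20] express the worst-case probability of leaving a polytope, given two moments, as a semidefinite program (SDP). Van Parys et al. [19] do the same for α-unimodal distributions with rational $\alpha\ge1$ and a *known* mode inside the polytope. They allow the moments to be ambiguous, and they allow several modes, but the positions of the modes are always part of the data.

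This paper asks for the missing third inequality. What is the sharp multivariate bound when the mode is unknown, and can it still be computed efficiently? We show that the answer depends sharply on α and on the threshold 3/8 in (1).

The univariate problem is well understood. Mercadier and Strobel [15] treat half-lines. Ion et al. [10] treat asymmetric intervals, and their sharp bounds for small probabilities equal 4/9 of the corresponding Chebyshev bounds. Our first theorem extends this identity, and their extremal distributions, to all dimensions. Grechuk and Zabarankin [7] prove a formula of Bottomley for all symmetric intervals. In several dimensions, Li et al. treat a single linear chance constraint whose mode is known [12] or ranges over a prescribed set [13]. Bedin [1] reviews and reproves the sharp bounds for balls centered at the mode, and Hanasusanto et al. [9] classify many other worst-case probability problems by their complexity. We know of no earlier exact bound, hardness result or approximation scheme for general polytopes and an unknown mode.

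*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $\mathbb I$ for the identity matrix and $\preceq$ for the semidefinite order. A *quadratic* is a polynomial of degree at most two. The letter $C$ denotes absolute constants, whose values may change between occurrences.

## 2 Generalized Vysochanskiĭ–Petunin inequalities

In this section we state the problem and the main results. We are given a polytope, possibly unbounded,

$$\Xi=\{\xi\in\mathbb R^n:\ a_i^\top\xi<b_i\ \ \forall i=1,\dots,k\},\qquad a_i\neq0,$$

a mean $\mu\in\Xi$ and a covariance matrix $\Sigma\succ0$. The generalized Chebyshev bound $B=B(\Xi)$ is the supremum of $\mathbb P(\xi\notin\Xi)$ over all distributions with these moments. It is the optimal value of an SDP [20].

**Definition 1 (α-Unimodality [5, 16])** A random vector $\xi$ is α-unimodal with mode $m$ if $t^\alpha\,\mathbb P(t(\xi-m)\in D)$ is non-decreasing in $t>0$ for every Borel set $D$.

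We assume throughout that $\alpha\ge1$. The classes grow with α, and $\alpha=n$ gives the star-unimodal distributions. The choice $\alpha=1$ makes all linear combinations of the components unimodal and is used in power systems applications [14]. For $n\ge2$ it is restrictive, since it excludes bounded densities.

We call $\xi$ *feasible* if it has mean $\mu$ and covariance matrix $\Sigma$ and is α-unimodal with *some* mode $m\in\mathbb R^n$. The generalized Vysochanskiĭ–Petunin bound is

$$V_\alpha=V_\alpha(\Xi)=\sup\{\mathbb P(\xi\notin\Xi):\ \xi\text{ is feasible}\}.$$

**Theorem 1 (Exact bound for α = 1)** *For every open convex set $\Xi$ containing $\mu$,*

$$\tfrac49\min\{B,\tfrac34\}\le V_1\le\max\{\tfrac49B,\ \tfrac43B-\tfrac13\}.$$

*In particular, $V_1=\frac49B$ whenever $B\le\frac38$.*

In this range the search for the worst-case mode is therefore unnecessary. The next theorem shows that neither $\alpha=1$ nor $B\le3/8$ can be relaxed without losing tractability. We say that an instance is in *standard form* if $\mu=0$, $\Sigma=\mathbb I$ and $b_i=1$ for all $i$.

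**Theorem 2 (Intractability)** *Fix $\beta>0$, and assume that either*

*(a) α is a fixed rational number larger than 1, or $\alpha=n$; or*

*(b) $\alpha=1$ and $\beta>3/8$.*

*Then computing $V_\alpha$ within an additive error that is inverse polynomial in the input size is NP-hard, even for instances in standard form with $B\le\beta$ whose data are ratios of polynomially bounded integers.*

Theorem 2 rules out a fully polynomial approximation scheme unless P = NP. Every fixed relative accuracy can nevertheless be reached in polynomial time.

**Theorem 3 (Approximation scheme)** *Let $\alpha\ge1$ be a fixed rational number, or let $\alpha=n$. For rational data and $0<\varepsilon\le\frac12$, a number $v$ with $(1-\varepsilon)V_\alpha\le v\le V_\alpha$ can be found by solving*

$$(k/\varepsilon)^{C\varepsilon^{-6}\log(1/\varepsilon)}$$

*SDPs of size polynomial in the input size and $1/\varepsilon$. For fixed $\varepsilon$ the running time is polynomial.*

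Section 3 collects consequences of the Choquet representation of α-unimodal distributions. Sections 4, 5 and 6 prove the three theorems, and Section 7 concludes.

## 3 Choquet representations

We use two classical results. First, $\xi$ is α-unimodal with mode $m$ if and only if it is distributed as

$$\xi=m+RZ,\qquad\mathbb P(R\le r)=r^\alpha\quad\forall r\in[0,1],\tag{2}$$

with $R$ and $Z$ independent [5, Theorem 3.5]. Affine maps therefore preserve α-unimodality, and every instance can be brought into standard form. Since $\mathbb ER=\frac{\alpha}{\alpha+1}$ and $\mathbb ER^2=\frac{\alpha}{\alpha+2}$, the vector (2) is feasible if and only if

$$\mathbb EZ=\tfrac{\alpha+1}{\alpha}(\mu-m),\qquad\operatorname{Cov}Z=\tfrac{\alpha+2}{\alpha}\Sigma-\tfrac1{\alpha^2}(m-\mu)(m-\mu)^\top.\tag{3}$$

The second result is strong duality [11]. Let $g$ be a bounded Borel function, and prescribe a mean and a positive definite covariance matrix. Then the supremum of $\mathbb Eg$ over all distributions with these moments equals the infimum of $\mathbb Eq$ over all quadratics $q\ge g$.

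For the rest of this section the instance is in standard form, and $\sigma=\max_i\|a_i\|$. We call $\xi$ *admissible* if it is α-unimodal with mean $0$ and $\operatorname{Cov}\xi\preceq\mathbb I$.

**Lemma 1**

*(i) Relaxing the covariance constraint to $\operatorname{Cov}\xi\preceq\mathbb I$ changes neither $B$ nor the worst-case probability for any fixed mode. This holds for every Borel set $\Xi$.*

*(ii) $B(\Xi/t)\le t^2B(\Xi)$ for $t\ge1$.*

*(iii) $B\ge\frac{\sigma^2}{1+\sigma^2}$ and $V_\alpha\ge1-\frac{4}{3(1+\sigma^2)}$.*

*Proof* For (i), add to $Z$, with a small probability $t$, an independent centered Gaussian vector with covariance matrix $\frac{\alpha+2}{\alpha t}(\mathbb I-\operatorname{Cov}\xi)$. This restores the covariance and changes probabilities by at most $t$. For $B$, perturb $\xi$ itself in the same way.

For (ii), replace $\xi$ by $t\xi$ with probability $t^{-2}$ and by $0$ otherwise.

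The first claim in (iii) is the sharpness of Cantelli's inequality. For the second, consider a variable that equals $0$ with probability $p$ and is otherwise uniform on $[-1,0]$. Cantelli's bound on the probability that it is nonnegative equals $(1+3p)/4$. Choose $p$ so that this value is $\sigma^2/(1+\sigma^2)$; if this gives $p<0$, the claim is trivial. Standardize the variable, place it along the longest $a_i$, and apply (i). □

Put $\gamma=\frac1{\alpha(\alpha+2)}$, $T=\frac{\alpha+1}{\alpha}R\in[0,2]$ and $S=(1-T)/\sqrt\gamma$. Then $S$ has mean $0$ and variance $1$. With $\nu=\sqrt\gamma\,m$, the admissible vectors are exactly those of the form

$$\xi=S\nu+TY,\qquad\mathbb EY=0,\qquad\nu\nu^\top+(1+\gamma)\,\mathbb EYY^\top\preceq\mathbb I,\tag{4}$$

where $Y$ is independent of $R$.

The density of $S$ is at most $e^{2-|s|}$. Indeed, it is supported in $[-2,\alpha+1]$ and is at most $r^{\alpha-1}\le1$, where $r=\frac{\alpha}{\alpha+1}(1-\sqrt\gamma s)$. For $s\ge0$ we have $r\le e^{-s/(\alpha+1)}$, and hence $r^{\alpha-1}\le e^{2-s}$.

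**Lemma 2 (Dilation)** *For $0<\tau\le1$ we have $V_\alpha((1+\tau^2)\Xi)\ge V_\alpha(\Xi)-C\tau B(\Xi)$.*

*Proof* Let $\xi$ be as in (4), and set $\xi^+=\xi+\tau TY$. We first bound the probability that $\xi\notin\Xi$ while $\xi^+\in(1+\tau^2)\Xi$.

Given $Y=y$, the vector $\xi$ lies on a line. The part of this line outside $\Xi$ is covered by at most two of the half-spaces $a_i^\top\xi\ge1$. Fix one of them, and put $u=a_i^\top m$ and $v=a_i^\top y$. It suffices to bound the probability of

$$1\le v+(1-T)(u-v)<1+\tau^2-\tau Tv.\tag{5}$$

If $v\ge\frac14$, then (5) forces $T<4\tau$, which has probability at most $4\tau$. This case requires $Y\notin\Xi/4$, which has probability at most $16B$ by Lemma 1.

If $v<\frac14$, then (5) gives $(1-T)(u-v)/(1-v)\in[1,1+4\tau]$. It also gives $S\,a_i^\top\nu\ge1-Tv\ge\frac12$, so that $|S|\ge1/(2\sigma)$. Thus $S$ has a fixed sign, and $|S|\in[s,(1+4\tau)s]$ for some $s\ge1/(2\sigma)$. The probability of this event is at most

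$$4\tau se^{2-s}\le\frac{C\tau}{1+4s^2}\le\frac{C\tau\sigma^2}{1+\sigma^2}\le C\tau B.$$

It follows that $\mathbb P(\xi^+\notin(1+\tau^2)\Xi)\ge\mathbb P(\xi\notin\Xi)-C\tau B$. Now use $\xi^+$ with probability $(1+\tau)^{-2}\ge1-2\tau$, and $S\nu$ otherwise. The resulting vector is admissible. The claim follows because $\mathbb P(\xi\notin\Xi)\le B$. □

If $\tilde\Xi$ is in standard form with normals $\tilde a_i$, then Markov's inequality gives

$$\mathbb P(\tilde\xi\notin\tilde\Xi)\ge\mathbb P(\xi\notin(1+\tau^2)\Xi)-\tau^{-4}\,\mathbb E\max_i|\tilde a_i^\top\tilde\xi-a_i^\top\xi|^2\tag{6}$$

for any two random vectors. Taking $\tilde\xi=\xi$ and applying Lemmas 1(ii) and 2, we obtain the following.

**Proposition 1 (Well-posedness)** *If every $a_i$ is moved by at most $\theta$, then $B$ and $V_\alpha$ change by at most $C\tau+k\theta^2\tau^{-4}$, for every $\tau\in(0,1]$.*

## 4 1-Unimodality

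We first extend (1) to vectors.

**Lemma 3** *If $\xi$ is 1-unimodal with any mode and $s=\mathbb E\|\xi\|^2$, then $\mathbb P(\|\xi\|\ge1)\le\max\{\frac49s,\frac43s-\frac13\}$.*

*Proof* Condition on $Z=z$ in (2). Write $\rho=\|m\|$ and $g(u)=\|m+uz\|^2$.

Suppose first that $\rho<1$. If $g(r)=1$ for some $r\in(0,1]$, then

$$g(u)=\rho^2+(1-\rho^2)\frac ur+\|z\|^2u(u-r),\qquad\frac{1-\rho}r\le\|z\|\le\frac{1+\rho}r.$$

Hence $g$ is a convex combination of $(\rho+uz_+)^2$ and $(\rho+uz_-)^2$, where $z_\pm=(\pm1-\rho)/r$. On $[0,1]$, each of these three functions is at least $1$ exactly when $u\ge r$. We replace $z$ by the corresponding mixture of the scalars $z_\pm$.

If instead $g<1$ on $[0,1]$, we replace $z$ by the scalar $-3\rho/2$. This gives the second moment $\rho^2/4\le\int_0^1g$.

These replacements produce a univariate unimodal variable with mode $\rho$. It has the same tail probability as $\|\xi\|$ and second moment at most $s$, so (1) applies.

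Suppose now that $\rho\ge1$, and let $I=\{u\in[0,1]:g(u)<1\}$. If $I$ is nonempty, its left endpoint is a root of $1-g$. An affine substitution turns $1-g$ into $h(1-x^2)$ with $0<h\le1$, and turns $I$ into an interval with endpoints $-1$ and $y\le1$. The average of $1-g$ over $I$ is therefore $h(1-(y^2-y+1)/3)\le\frac34$. Thus $1-\int_0^1g\le\frac34|I|$, which also holds if $I$ is empty. Averaging over $z$ gives $\mathbb P(\|\xi\|\ge1)\le\frac43s-\frac13$. □

*Proof (Proof of Theorem 1)* Let $q\ge0$ be a quadratic with $q\ge1$ outside $\Xi$. Then $q$ is the squared norm of an affine map, and affine maps preserve 1-unimodality. Lemma 3 yields

$$V_1\le\max\{\tfrac49\mathbb Eq,\ \tfrac43\mathbb Eq-\tfrac13\}.$$

The upper bound follows from strong duality.

For the lower bound, take any distribution with mean $\mu$, covariance at most $\Sigma$ and $p=\mathbb P(\xi\notin\Xi)\le\frac34$. By mixing with the point mass at $\mu$ if necessary, we can make $p$ arbitrarily close to $\min\{B,\frac34\}$. Move all the mass in $\Xi$ to the point

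$$m=\mathbb E[\xi\mid\xi\in\Xi]\in\Xi.$$

This preserves the mean and does not increase the covariance.

Let $X$ have the conditional distribution of $\xi$ given $\xi\notin\Xi$, and let $R$ be independent and uniform on $[0,1]$. Define

$$\tilde\xi=\begin{cases}m+\frac32R\,(X-m)&\text{with probability }\frac43p,\\ m&\text{otherwise.}\end{cases}$$

This vector is 1-unimodal. Since

$$\tfrac43\,\mathbb E\left[\tfrac32R\right]=\tfrac43\,\mathbb E\left[(\tfrac32R)^2\right]=1,$$

its first two moments are those of the modified distribution. By convexity, $m+\frac32R(X-m)\notin\Xi$ whenever $R\ge\frac23$. Thus $\mathbb P(\tilde\xi\notin\Xi)\ge\frac49p$, and Lemma 1(i) completes the proof. □

For $B\le3/8$, the proof also locates a nearly worst-case mode. It is the conditional mean, given $\xi\in\Xi$, of a nearly worst-case Chebyshev distribution.

*Example 1 (A square)* Let $n=2$, with zero means, unit variances and correlation $\varrho$, and let $\Xi=(-b,b)^2$. Berge's sharp inequality [2] gives $B=\min\{1,(1+\sqrt{1-\varrho^2})/b^2\}$. If this is at most $3/8$, then

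$$V_1=\frac{4\,(1+\sqrt{1-\varrho^2})}{9b^2}.$$

*Example 2 (A half-space)* For a half-space with $B>3/8$, Lemma 1(iii) gives $V_1\ge\frac43B-\frac13>\frac49B$. The constant $3/8$ in Theorem 1 is therefore optimal.

## 5 Intractability

We reduce from MAX-CUT on unweighted graphs, which is NP-hard [6]. As in [3], the hard problem underneath is the maximization of a norm over a parallelotope. The task is to make this problem arise from the position of the mode.

The uniform distributions on the odd and on the even vertices of a regular hexagon have the same moments up to order two. We arrange that they also give the same probability when the mode is $0$, but react differently when the mode moves to $m$. The $j$-th hexagon then contributes a gain proportional to $|g_j^\top m|$ for a vector $g_j$ of our choice. By (3), moving the mode incurs a loss that is quadratic in $m$.

### 5.1 The instance

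Consider a graph with $N$ vertices, edge set $E$ and adjacency matrix $A$. The matrix $G=\mathbb I-A/(2N)$ has its eigenvalues in $[\frac12,\frac32]$, and

$$\Gamma:=\max_{s\in\{\pm1\}^N}s^\top Gs=N+\frac{2\,\mathrm{maxcut}-|E|}{N}.\tag{7}$$

The construction involves a parameter $\eta>0$, which is the reciprocal of a sufficiently large polynomial in $N$. In this section, $O(x)$ denotes a quantity whose norm is at most $x$ times a polynomial in $N$. The polynomial may depend on $\beta$ and on a fixed α, but not on $\eta$, the graph or the mode. A positive quantity is $\Omega(x)$ if its reciprocal is $O(1/x)$. With this convention, $\alpha=O(1)$ also when $\alpha=n$.

Let $H=\mathbb R^{2N+1}$. Choose orthonormal vectors $e_0,\dots,e_N\in H$, and vectors $g_1,\dots,g_N\in H$ orthogonal to them with Gram matrix $G$. We use indices $i=(j,l)$ with $1\le j\le N$ and $0\le l\le5$, and angles $\vartheta_l=(2l+1)\pi/6$.

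In case (a) of Theorem 2, let $\mathbb R^n=H$ and

$$\omega_i=\frac{e_0+\cos\vartheta_l\,e_j+\sin\vartheta_l\,g_j}{\sqrt2},\qquad\pi_i=\frac{1+\cos\vartheta_l}{6N},$$

$$\bar\omega=\sum_i\pi_i\omega_i=\frac1{\sqrt2}\Big(e_0+\frac1{2N}\sum_{j=1}^Ne_j\Big),\qquad c=-(\alpha+2)\,\eta\,\bar\omega.$$

In case (b), let $\mathbb R^n=H\oplus\mathbb Rf$ for a unit vector $f\perp H$, and

$$\omega_i=\frac{e_0+\cos\vartheta_l\,(\frac45e_j+\frac35f)+\sin\vartheta_l\,g_j}{\sqrt2},\qquad c=-f.$$

We write $x'$ for the projection of $x$ onto $H$, and $x_f=f^\top x$. In case (a), $x'=x$ and $x_f=0$. In both cases define

$$\rho=\Big(\frac{\alpha}{\alpha+2}+\frac{\|c\|^2}{(\alpha+2)^2}\Big)^{1/2},\qquad w_i=\rho\,\omega_i-\frac{c}{\alpha+2}.$$

Since $\|\omega_i\|=1$, we have

$$w_i^\top(c+w_i)=\tfrac\alpha2\,(1-\|w_i\|^2).\tag{8}$$

The number $\|w_i\|^2$ is an affine function of $\cos\vartheta_l$ that does not depend on $j$. In case (a) its slope is $\rho\eta/(2N)$, and $\|w_i\|^2=\frac\alpha{\alpha+2}+O(\eta)$. In case (b) its slope is $2\sqrt2/15$, because

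$$f^\top w_i=\tfrac13+\tfrac{\sqrt2}5\cos\vartheta_l>0,\qquad\|w_i\|^2=\tfrac13(1+2f^\top w_i)<\tfrac34.$$

Set

$$t_i=(1-\|w_i\|^2)^{-1/\alpha},\qquad b_i=w_i^\top(c+w_i)/t_i.$$

Then $b_i=\Omega(1)$, and $b_i>1/32$ in case (b). The polytope $\Xi$ is defined by the inequalities $w_i^\top\xi<b_i$, together with $\xi_f<0$ in case (b).

Next we choose weights. In case (a), put $p=0$, $t_*=\frac{\alpha+2}{\alpha+1}$ and

$$\lambda_i=\frac{(\alpha+2)\,\eta\,\pi_i}{\alpha(\alpha+1)(\rho+\eta)(t_i-t_*)}.$$

This is where $\alpha>1$ is needed. The function $\psi(\alpha)=\log\frac{\alpha+2}2-\alpha\log\frac{\alpha+2}{\alpha+1}$ satisfies $\psi(1)=0$ and $\psi'(\alpha)\ge\frac{\alpha-1}{(\alpha+1)(\alpha+2)}$. Therefore

$$t_i-t_*=\big(\tfrac{\alpha+2}2\big)^{1/\alpha}-t_*+O(\eta)\ge\psi(\alpha)/\alpha-O(\eta)=\Omega(1).$$

In case (b), put $\lambda_i=\eta$, and fix a rational $p\in(\frac16,\frac15)$ with $(1+3p)/4<\beta$.

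In both cases the weights are $O(\eta)$ and $\Omega(\eta)$, and they depend only on $\cos\vartheta_l$. Since $\cos\vartheta_{5-l}=\cos\vartheta_l$, their minimum $\lambda_*$ is attained on every hexagon at both an even and an odd $l$.

Let $W_0$ equal $w_i$ with probability $\lambda_i$, equal $f$ with probability $p$, and equal $0$ otherwise. We define $\mu$ and $\Sigma$ as the mean and covariance matrix of $R\,(c+W_0)$. Then $\mu\in\Xi$ for small $\eta$.

Every $\xi$ with these moments satisfies $\mathbb E\|\xi'\|^2=O(\eta)$. If $w_i^\top\xi\ge b_i$ and $\xi_f\le0$, then $\|\xi'\|\ge b_i$. Markov's inequality thus gives $B=O(\eta)$ in case (a). In case (b) it gives

$$\mathbb P(\xi\notin\Xi)\le\mathbb P(\xi_f\ge0)+O(\eta)\le\tfrac{1+3p}4+O(\eta),\tag{9}$$

where the last step is Cantelli's inequality. In both cases $B$ is smaller than $\beta$ by a positive constant.

Finally, let $\zeta=0$ in case (a) and $\zeta=\frac{1-p}{4p}$ in case (b), and set

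$$h_i=\big(t_i-\tfrac{\alpha+1}\alpha\big)w_i,\qquad h=\Big(\alpha^{-2}\mu+\sum_i\lambda_ih_i\Big)',\qquad M=\operatorname{Cov}W_0.$$

**Lemma 4**

*(i) Every quadratic $Q$ satisfies $\sum_l(-1)^lQ(w_{jl})=0$ for all $j$. Conversely, if $\sum_l(-1)^ly_{jl}=0$ for all $j$, then there is a symmetric matrix $\Delta=O(\max_i|y_i|)$ on $H$ with $w_i'^\top\Delta w_i'=y_i$ for all $i$.*

*(ii) We have $\sum_l(-1)^lh_{jl}=\kappa g_j$ for a number $\kappa=O(1)$. This number is $\Omega(\eta^2)$ in case (a) and a positive constant in case (b).*

*(iii) In case (a), $h=0$. In case (b), $h=O(\eta)$ and $h\perp g_j$ for all $j$.*

*(iv) We have $M^{-1}=O(1/\eta)$, $M^{-1}\mu=O(1)$ and $\mu^\top M^{-1}\mu=\zeta+O(\eta)$. In particular, $\Sigma\succ0$.*

*Proof* (i) As functions of $l$, the six sequences

$$1,\quad\cos\vartheta_l,\quad\sin\vartheta_l,\quad\cos2\vartheta_l,\quad\sin2\vartheta_l,\quad(-1)^l$$

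form an orthogonal basis of $\mathbb R^6$. The sequence $Q(w_{jl})$ is a combination of the first five, which proves the first claim.

A linear map of $H$, which is $O(1)$ together with its inverse, sends each $v_i=e_0+\cos\vartheta_l\,e_j+\sin\vartheta_l\,g_j$ to $w_i'$. In case (a) this map is $\frac\rho{\sqrt2}\mathbb I+\eta\bar\omega e_0^\top$, and in case (b) it rescales the basis vectors. It therefore suffices to interpolate at the $v_i$. Let $x_0,x_j,u_j$ be the coordinates in the basis $e_0,e_j,g_j$. The quadratic forms

$$x_j^2+u_j^2,\quad x_0x_j,\quad x_0u_j,\quad x_j^2-u_j^2,\quad2x_ju_j$$

give the first five sequences on the $j$-th hexagon and vanish on all other hexagons.

(ii) Pairing $l$ with $5-l$ gives $\kappa=\frac\rho{\sqrt2}(t_{j0}-2t_{j1}+t_{j2})$. This is a multiple of a second difference of $x\mapsto(1-x)^{-1/\alpha}$, whose second derivative is at least $1/\alpha$ on $[0,1)$. The step size is $\sqrt3/2$ times the slope computed after (8).

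(iii) Since $\mu=\frac\alpha{\alpha+1}(c+\mathbb EW_0)$, in case (a) we have

$$h=\frac c{\alpha(\alpha+1)}+\sum_i\lambda_i(t_i-t_*)w_i.$$

This vanishes because $\sum_i\pi_iw_i=(\rho+\eta)\bar\omega$. In case (b), all terms of $h$ are $O(\eta)$, and their $g_j$-components cancel when $l$ is paired with $5-l$.

(iv) The Cauchy–Schwarz inequality gives $M\succeq\mathbb P(W_0=0)\,\mathbb EW_0W_0^\top$. We also have $\sum_iv_iv_i^\top\succeq\mathbb I$ on $H$. Together with the linear map from (i), and the atom at $f$ in case (b), this yields $M^{-1}=O(1/\eta)$. The remaining estimates follow in case (a) from $\mu=O(\eta)$. In case (b) they follow from $M=p(1-p)ff^\top+O(\eta)$ and $\mu=-\frac1{2p}Mf+O(\eta)$. Finally, $\Sigma\succeq\frac{\alpha}{\alpha+2}M$ by (3). □

### 5.2 The worst-case probability

**Proposition 2** *With $v_0=p+\sum_i\lambda_i\|w_i\|^2$ and $\chi=\alpha^{-2}+\zeta$, we have*

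$$V_\alpha=v_0+\big(1+O(\sqrt\eta)\big)\,\frac{\|h\|^2+\lambda_*^2\kappa^2\,\Gamma}{\chi}.$$

We begin with some preparations. By (3), the feasible vectors with mode $m$ are exactly those of the form

$$\xi=m+R\big(W+c-\tfrac{\alpha+1}\alpha m\big),$$

where $W$ is independent of $R$ and

$$\mathbb EW=\mathbb EW_0,\qquad\operatorname{Cov}W=M-\alpha^{-2}(mm^\top-m\mu^\top-\mu m^\top).\tag{10}$$

Suppose that $w_i^\top m<b_i$, and define

$$\varphi_i(m,w)=1-\left(\frac{b_i-w_i^\top m}{w_i^\top(w+c-\frac{\alpha+1}\alpha m)}\right)^{\alpha}$$

on the half-space of $w$ where the denominator is positive. Given $W=w$, the probability that $w_i^\top\xi\ge b_i$ equals $\max\{\varphi_i,0\}$ on this half-space and $0$ elsewhere. The function $\varphi_i$ is concave in $w$. By (8), at the point $(0,w_i)$ we have

$$\varphi_i=\|w_i\|^2,\qquad\nabla_m\varphi_i=2h_i,\qquad\nabla_w\varphi_i=2w_i.\tag{11}$$

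Its second derivatives are $O(1)$ in a neighborhood of radius $\Omega(1)$ of that point.

Case (b) requires a separate estimate for the constraint $\xi_f<0$. Write $\delta=m_f$. Given $W_f=x$, this constraint is violated with probability

$$\varphi_0(x)=\mathbb P\big(\delta+R(x-1-2\delta)\ge0\big).$$

**Lemma 5** *In case (b), let $\xi$ be feasible with $\mathbb P(\xi\notin\Xi)\ge p$. Then $\delta=O(\eta)$. Moreover, the quadratic*

$$q(x)=\begin{cases}(1+6\delta)x^2&\text{if }\delta<0,\\(1-2\delta)x^2+\delta&\text{if }\delta\ge0\end{cases}$$

*satisfies $q\ge\varphi_0$ and, for a constant $c_p>0$ depending only on $p$,*

$$\mathbb Eq(W_f)\le p-c_p|\delta|+\sum_i\lambda_i\,q(f^\top w_i).\tag{12}$$

*Proof* We have $\mu_f=-\frac{1-p}2+O(\eta)$. Hence (10) gives

$$0\le\operatorname{Var}W_f=p(1-p)-(1-p)\delta-\delta^2+O(\eta(1+|\delta|)).$$

The polynomial on the right equals $-p^2$ at $\delta=-1$ and at $\delta=p$. Thus $\delta$ lies in a compact subinterval of $(-1,p)$ that depends only on $p$.

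Suppose that $\delta<-1/25$. Then $X=1+\frac32\xi_f$ is unimodal with mode $x_0\in(-0.5,0.94)$, and $\mathbb EX^2=\frac{1+3p}4+O(\eta)>\frac38$. The uniform distribution between $x_0$ and $-x_0/2$ has mode $x_0$ and second moment $x_0^2/4$. We mix the two distributions so that the second moment becomes $3/8$. Applying (1) to the mixture yields

$$\mathbb P(\xi_f\ge0)\le\frac16\cdot\frac{\mathbb EX^2-x_0^2/4}{3/8-x_0^2/4}=\frac16+\frac{p-1/6}{3-2x_0^2}+O(\eta).$$

Since $3-2x_0^2>1.2$, this contradicts the bound $\mathbb P(\xi_f\ge0)\ge p-O(\eta)$ implied by (9). Hence $-\frac1{25}\le\delta<\frac15$.

We now verify $q\ge\varphi_0$. Let $\delta=-d<0$ and $z=x-1+2d$. For $z\le d$ we have $\varphi_0(x)=0$. For $z>d$, the inequality $z+d/z\ge2\sqrt d\ge10d$ gives

$$q(x)\ge(1-6d)(1+2z-4d)\ge1-10d+z\ge1-d/z=\varphi_0(x).$$

Next let $\delta\ge0$. Then $q(1+\delta)=1+\delta-3\delta^2-2\delta^3\ge1$, which settles the case $x\ge1+\delta$. For $x<1+\delta$ we have $\varphi_0(x)=\delta/(1+2\delta-x)$, and the claim is equivalent to

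$$(1-2\delta)\,x^2(1+2\delta-x)\ge\delta\,(x-2\delta).$$

This is trivial for $x\le2\delta$. For $2\delta<x<1+\delta$ it follows from

$$x(1+2\delta-x)\ge\delta(1+\delta),\qquad\frac{x-2\delta}x\le\frac{1-\delta}{1+\delta}\le(1-2\delta)(1+\delta),$$

where the last inequality restates $q(1+\delta)\ge1$.

Finally, let $q_2$ be the leading coefficient of $q$. By (10),

$$\mathbb Eq(W_f)-\sum_i\lambda_iq(f^\top w_i)=q(0)+q_2\big(p-(1-p)\delta-\delta^2\big)+O(\eta|\delta|).$$

Apart from the error term, the right-hand side is at most $p-(7p-1)|\delta|$ if $\delta<0$, and at most $p-(p-\delta)\delta$ if $\delta\ge0$. This proves (12). The chain

$$p-O(\eta)\le\mathbb P(\xi_f\ge0)\le\mathbb Eq(W_f)\le p-c_p|\delta|+O(\eta)$$

then shows that $\delta=O(\eta)$. □

*Proof (Proof of Proposition 2)* We first construct a feasible distribution that gives the lower bound. Let $s$ attain the maximum in (7). Define $W_s$ like $W_0$, but with the weights $\lambda_{jl}+(-1)^ls_j\lambda_*\ge0$. By Lemma 4(i), $W_s$ and $W_0$ have the same first two moments. Put

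$$m=\chi^{-1}\Big(h+\lambda_*\kappa\sum_js_jg_j\Big),\qquad u=M^{-1}(\alpha^{-2}\mu-xm),$$

where $x\in[0,\chi]$. Then $m\in H$ and $m=O(\eta)$. Lemma 4(iv) gives $u=O(1)$ and $u^\top Mu=\zeta+O(\eta)$, since either $\zeta=0$ or $\alpha=1$. By continuity we can choose $x$ so that $u^\top Mu-2x=-\alpha^{-2}$, and then $2x=\chi+O(\eta)$. With this choice,

$$W=W_s+m\,u^\top(W_s-\mathbb EW_s)$$

satisfies (10).

In case (b), the event $W_s=f$ implies $\xi_f=0$ and therefore contributes $p$ to $\mathbb P(\xi\notin\Xi)$. On the events $W_s=w_i$ we expand $\varphi_i$ using (11). Since $m$ is orthogonal to the other values of $W_s$, the terms involving $\nabla_w\varphi_i$ add up to

$$2m^\top Mu=2\alpha^{-2}\mu^\top m-2x\|m\|^2.$$

Using Lemma 4(ii) and then Lemma 4(iii), we obtain

$$\begin{aligned}\mathbb P(\xi\notin\Xi)&\ge v_0+2\Big(h+\lambda_*\kappa\sum_js_jg_j\Big)^\top m-(\chi+O(\eta))\|m\|^2\\&=v_0+(1+O(\eta))\,\frac{\|h\|^2+\lambda_*^2\kappa^2\Gamma}\chi.\end{aligned}$$

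For the upper bound, let $\xi$ be feasible with mode $m$. We may assume that $\mathbb P(\xi\notin\Xi)\ge p$. By (3), $(m-\mu)(m-\mu)^\top\preceq\alpha(\alpha+2)\Sigma$, so that $m'=O(\sqrt\eta)$. Together with Lemma 5 this gives $m=O(\sqrt\eta)$. We will construct a quadratic $Q$ that dominates $\mathbb P(\xi\notin\Xi\mid W=w)$.

In case (b), let $q$ be as in Lemma 5 and let $\ell(x)=(p-x)/(2p)$. In case (a), let $q=\ell=0$ and $\delta=0$. For a symmetric matrix $\Delta$ on $H$, define

$$Q_\Delta(w)=q(w_f)+\tilde Q_\Delta(w),\qquad\tilde Q_\Delta(w)=(w'-\ell(w_f)m')^\top(\mathbb I+\Delta)(w'-\ell(w_f)m').$$

We choose $\Delta$ so that $Q_\Delta(w_i)$ approximately equals

$$y_i=\|w_i\|^2+2h_i^\top m+r_i+2^{12}|\delta|+K\|m\|^2.$$

Here $K=O(1)$ will be fixed below. We take $\eta$ so small that $K\|m\|\le1$, which makes the estimates preceding the choice of $K$ independent of $K$.

On the $j$-th hexagon, we set $r_i=2\kappa|g_j^\top m|$ at one vertex of weight $\lambda_*$ and $r_i=0$ at the others. By Lemma 4(ii), the parity of that vertex can be chosen so that $\sum_l(-1)^ly_{jl}=0$. The numbers $y_i-Q_0(w_i)$ are $O(\|m\|)$, and their alternating sums vanish. Lemma 4(i) thus provides $\Delta=O(\|m\|)$ such that $Q=Q_\Delta$ satisfies

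$$Q(w_i)=y_i+O(\|m\|^2).$$

All coefficients of $Q(w)-\|w\|^2$ are $O(\|m\|)$. Hence the Hessian of $Q-\varphi_i(m,\cdot)$ is at least $\mathbb I$ throughout its domain. By (11), the gradient of this function at $w_i$ is $O(\|m\|)$, and its value there is at least $2^{12}|\delta|+K\|m\|^2-O(\|m\|^2)$. For a sufficiently large $K=O(1)$, strong convexity gives

$$Q(w)\ge\varphi_i(m,w)+2^{12}|\delta|\tag{13}$$

on the whole domain. We also have $Q\ge0$, and in case (b) $Q(w)\ge q(w_f)\ge\varphi_0(w_f)$.

Write $z=w+c-\frac{\alpha+1}\alpha m$. Along the segment from $m$ to $m+z$, each constraint $w_i^\top\xi<b_i$ is violated on a final subsegment, possibly empty. The same holds for the constraint $\xi_f<0$ if $\delta<0$. In these situations the conditional probability of leaving $\Xi$ is the largest of the individual probabilities, and $Q$ dominates it.

It remains to consider case (b) with $\delta\ge0$ and $\varphi_i>0$ for some $i$. The conditional probability is then at most $\min\{1,\varphi_0+\max_i\varphi_i\}$, so we may assume that $Q(w)<1$. This implies $\|z+f\|^2\le1+O(\|m\|)$, while $\varphi_i>0$ implies $\|z\|\ge\frac1{32}-O(\|m\|)$. Consequently $z_f\le-2^{-12}$ and $\varphi_0\le2^{12}\delta$. By (13), $Q$ dominates the conditional probability in this case too.

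We have shown that $\mathbb P(\xi\notin\Xi)\le\mathbb EQ(W)$. Let $P$ be the matrix of the quadratic part of $\tilde Q=\tilde Q_\Delta$. By (10),

$$\mathbb E\tilde Q(W)=\mathbb E\tilde Q(W_0)-\alpha^{-2}(m^\top Pm-2\mu^\top Pm).$$

In case (b) we have $(1-p)\ell(0)^2+p\,\ell(1)^2=\zeta$ and $-\mu_f/(2p)=\zeta+O(\eta)$. In both cases, up to errors $O(\sqrt\eta\,\|m\|^2)$, it follows that

$$\mathbb E\tilde Q(W_0)=\sum_i\lambda_i\tilde Q(w_i)+\zeta\|m'\|^2,\qquad m^\top Pm=\|m'\|^2,\qquad\mu^\top Pm=\mu^\top m'-\zeta\|m'\|^2.$$

We add (12) in case (b) and insert the values $Q(w_i)$. This gives

$$\mathbb EQ(W)\le v_0+2h^\top m'+2\lambda_*\kappa\sum_j|g_j^\top m'|-\chi\|m'\|^2-c_p|\delta|+O(\eta|\delta|+\sqrt\eta\,\|m\|^2).$$

The term $-c_p|\delta|$ absorbs the errors involving $\delta$. Choosing $s_j\in\{\pm1\}$ as the sign of $g_j^\top m'$ and completing the square, we conclude that

$$\mathbb P(\xi\notin\Xi)\le v_0+\frac{\|h+\lambda_*\kappa\sum_js_jg_j\|^2}{\chi-O(\sqrt\eta)}\le v_0+\frac{\|h\|^2+\lambda_*^2\kappa^2\Gamma}{\chi-O(\sqrt\eta)}.$$

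Since $\chi=\Omega(1)$, this is the required upper bound. □

*Proof (Proof of Theorem 2)* By Lemma 4, $h=O(\lambda_*\kappa)$ in both cases. Proposition 2 therefore implies

$$\Gamma=\frac{\chi\,(V_\alpha-v_0)-\|h\|^2}{\lambda_*^2\kappa^2}+O(\sqrt\eta).$$

Fix an inverse polynomial $\eta$ for which all preceding estimates hold and the last error is at most $1/(4N)$. Then $\lambda_*^2\kappa^2/\chi$ is bounded below by an inverse polynomial. An inverse polynomial approximation of $V_\alpha$ thus determines $\Gamma$ within $1/(2N)$, and by (7) it determines the size of a maximum cut.

In standard form the normals are $\Sigma^{1/2}w_i/(b_i-w_i^\top\mu)$ and, in case (b), $-\Sigma^{1/2}f/\mu_f$. They are $O(1)$. All quantities in the construction arise from arithmetic operations, scalar roots and square roots of matrices with polynomial condition numbers. They can therefore be computed to inverse polynomial accuracy in polynomial time. By Proposition 1, rounding the normals to a sufficiently fine inverse polynomial grid preserves $B\le\beta$ and changes $V_\alpha$ by much less than the required accuracy. □

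*Remark 1* In case (a), every feasible mode is $O(\sqrt\eta)$ and hence lies in $\Xi$. For each such mode, the bound is given by the SDP of [19]. The hardness is thus caused entirely by the choice of the mode.

## 6 An approximation scheme

We return to the standard form and the notation (4). Let $F(\nu)$ be the worst-case probability when the mode is fixed at $\nu/\sqrt\gamma$. We show that a nearly worst-case mode can be found close to the span of a few normals. The normals are selected greedily, as in coreset constructions [4]. The remaining component of the mode need not be small, but it can be removed by a projection, which preserves unimodality.

**Proposition 3 (Sparse modes)** *Let $0<\theta\le\frac12$ and $d=\lceil2\theta^{-1}\log(1/\theta)\rceil$. Let $\mathscr N$ be a finite subset of the open unit ball. Suppose that every vector of norm at most $1$ in the span of at most $d$ normals is within distance $\theta$ of $\mathscr N$. Then, for $0<\tau\le1$,*

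$$\max_{\nu\in\mathscr N}F(\nu)\ge V_\alpha-C\tau B-12\,\theta\sigma^2\tau^{-4}.$$

*Proof* Take any admissible $\xi=S\nu+TY$. Start with $L=\{0\}$, and let $e$ denote the component of $\nu$ orthogonal to $L$. As long as some normal satisfies $|a_i^\top e|>\sqrt\theta\,\sigma\|e\|$, add it to $L$, stopping after at most $d$ steps. Each step multiplies $\|e\|^2$ by at most $1-\theta$.

If $d$ steps are made, or if $e=0$, then $\|e\|\le\theta$, and we set $\xi^\circ=\xi$. Otherwise let $\hat e=e/\|e\|$ and $\xi^\circ=\xi-\hat e\hat e^\top\xi$. This vector is admissible with parameter $\nu-e\in L$, and $|a_i^\top\hat e|\le\sqrt\theta\,\sigma$ for all $i$. In either case, $\xi^\circ=S\nu^\circ+TY^\circ$ satisfies

$$\mathbb E\max_i|a_i^\top(\xi^\circ-\xi)|^2\le\theta\sigma^2,$$

and there is $\tilde\nu\in\mathscr N$ with $\|\tilde\nu-\nu^\circ\|\le2\theta$.

Put $D=\mathbb I-\nu^\circ\nu^{\circ\top}$ and $\tilde D=\mathbb I-\tilde\nu\tilde\nu^\top$. By (4), we can write $Y^\circ=D^{1/2}X$ with $\mathbb EX=0$ and $(1+\gamma)\mathbb EXX^\top\preceq\mathbb I$. Then $\tilde\xi=S\tilde\nu+T\tilde D^{1/2}X$ is admissible.

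The Powers–Størmer inequality [17] states that the squared Frobenius norm of $\tilde D^{1/2}-D^{1/2}$ is at most the trace norm of $\tilde D-D$. Here the latter is at most $4\theta$. Thus $\mathbb E\|\tilde\xi-\xi^\circ\|^2\le4\theta^2+4\theta\le6\theta$, and

$$\mathbb E\max_i|a_i^\top(\tilde\xi-\xi)|^2\le(1+\sqrt6)^2\theta\sigma^2\le12\,\theta\sigma^2.$$

We now apply (6), take the supremum over $\xi$, and use Lemmas 1(i) and 2. □

*Proof (Proof of Theorem 3)* If $\sigma^2>2/\varepsilon$, we may return $1-\varepsilon$ by Lemma 1(iii). Otherwise $\sigma^2\le3B/\varepsilon$. Theorem 1 and the nesting of the classes give $B\le3V_1\le3V_\alpha$. If $\tau$ and $\theta$ are suitable small multiples of $\varepsilon$ and $\varepsilon^6$, Proposition 3 yields

$$\max_{\nu\in\mathscr N}F(\nu)\ge(1-\varepsilon/2)V_\alpha.$$

Grids in the at most $(k+1)^d$ relevant subspaces provide a set $\mathscr N$ of the claimed size.

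It remains to approximate $F(\nu)$. The mode $m$ may lie outside $\Xi$, where the SDP of [19] does not apply, so we discretize the function $g(z)=\mathbb P(m+Rz\notin\Xi)$.

The set of $u\in[0,1]$ with $m+uz\notin\Xi$ is the union of an initial and a final interval, either of which may be empty. Each can be chosen so that a single constraint is violated throughout it. For $r\in[0,1]$, consider the polyhedra

$$\{z:a_i^\top(m+uz)\ge1\text{ for }u\in\{0,r\}\},\qquad\{z:a_i^\top(m+uz)\ge1\text{ for }u\in\{r,1\}\}.$$

We give them the rewards $r^\alpha$ and $1-r^\alpha$, respectively. The intersection of a polyhedron of the first kind with one of the second kind receives the sum of their rewards, truncated at $1$. Then $g(z)$ is the largest reward of a polyhedron containing $z$, or $0$ if there is none.

Let $\beta_0=\sigma^2/(1+\sigma^2)\le3V_\alpha$, and let $\varepsilon'$ be a small multiple of $\varepsilon$. Restrict $r$ to a grid of rationals on which $r^\alpha$ and $1-r^\alpha$ approximate all terms of a geometric progression from $1$ down to $\varepsilon'\beta_0$ with ratio $1-\varepsilon'/2$. This leaves polynomially many polyhedra. The resulting reward function $\hat g$ satisfies

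$$g-2\varepsilon'(g+\beta_0)\le\hat g\le g.$$

Hence the supremum of $\mathbb E\hat g(Z)$ subject to (3) lies between $F(\nu)-8\varepsilon'V_\alpha$ and $F(\nu)$.

Since $\|\nu\|<1$, we have $\operatorname{Cov}Z\succ0$. By strong duality, this supremum equals the infimum of $\mathbb Eq(Z)$ over all quadratics $q\ge0$ that dominate each reward on its polyhedron. Such a $q$ is convex. Lagrangian duality for convex quadratic programs thus turns the condition for each nonempty polyhedron into a linear matrix inequality, and we obtain an SDP of polynomial size.

This problem can be solved within $\varepsilon'\beta_0$ in polynomial time by the ellipsoid method [8]. Indeed, represent $q$ by a symmetric matrix of order $n+1$. The feasible set contains the unit ball around $2\mathbb I$. The sublevel sets have a radius of polynomial bit length, because the moment matrix is rational and positive definite. Separation reduces to a semidefiniteness test and convex quadratic programming. We return the largest of the resulting lower estimates.

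For data that are not in standard form, the same steps are carried out in the inner product defined by $\Sigma$. The candidate modes can be taken rational, since $\mathscr N$ only needs to be a net. □

## 7 Conclusion

With an unknown mode, 1-unimodality reduces the generalized Chebyshev bound by exactly the factor 4/9 whenever that bound is at most 3/8. In particular, for risk levels $\varepsilon\le1/6$, Theorem 1 shows that the joint chance constraint $V_1\le\varepsilon$ is equivalent to $B\le9\varepsilon/4$. Methods for moment-based chance constraints therefore apply to it unchanged.

Beyond this range, and for every rational $\alpha>1$ or $\alpha=n$, the bound is strongly NP-hard to compute but admits a polynomial-time approximation scheme. The exponent of our scheme is large, and we do not claim that it is practical. We leave open whether the running time can be reduced to a function of $\varepsilon$ times a fixed polynomial, and we have not treated $0<\alpha<1$.
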